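# A Short Proof of the MULTI-FW Sample-Complexity Bound under Task Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the almost-sure sample-complexity bound for MULTI-FW, a procedure that identifies the task-averaged best LLM from multinomial logit comparisons. The algorithm, hypotheses, exponent and constants are unchanged, and the alternative domain may be any set containing the parameter ball. A single likelihood inequality gives both consistency and $\delta$-correctness. Separation growth follows by averaging against one alternative at a time, with no stability analysis of optimal designs. The only martingale results used are Ville's inequality and the strong law for bounded increments. With a simpler stopping rule, the same proof improves $O_{\rm a.s.}(\log^{1+\varepsilon}(1/\delta))$ to $O_{\rm a.s.}(\log(1/\delta))$.

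## 1 Introduction

An evaluator comparing LLMs can often choose which models to compare, but not which task arrives next. Anonymous (2027), called *the source paper* below, introduces MULTI-FW for this setting. Its main result, Theorem 3 there, bounds the stopping time by an explicit multiple of $\log^{2/(1+\alpha)}(1/\delta)$ as $\delta\downarrow0$, where $\alpha$ controls forced exploration.

The original proof occupies that paper's Appendices B and C. It controls the estimator through score concentration and self-concordance, and then proves that the allocations approach the set of optimal designs. The stopping time, however, depends only on lower bounds for the information and the separation. This raises a question:

*Can these lower bounds be proved directly, with no loss in the theorem?*

There are three obstacles. Tasks cannot be requested, the estimator may lie on the boundary of the parameter ball, and the alternative set may be unbounded. We handle them as follows.

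| Step | Source paper | This note |
|---|---|---|
| Forced exploration | Randomly normalized martingale, $L^2$ convergence, Kronecker's lemma | The ordinary strong law, which tracking needs anyway |
| Fisher comparison | Third derivatives, an external self-concordance theorem | Variance as a minimum of squares |
| Estimation | Self-normalized score bound, truncated Gaussian mixtures, conversion to the MLE | One likelihood inequality |
| Separation growth | Joint continuity, maximum theorem, convexity of the optimal set, allocation convergence | Lower semicontinuity and an average of linear inequalities |

Our contributions are threefold: (i) we prove the source paper's Theorem 3 at full strength without invoking any of its lemmas; (ii) we prove $\delta$-correctness for its exact threshold; (iii) we obtain a logarithmic bound for the same sampling rule under a simpler threshold.

## 2 Related Work and Distinctions

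**Tracking optimal allocations.** Cumulative tracking comes from Garivier & Kaufmann (2016). Degenne & Koolen (2019) and Jedra & Proutiere (2020) treat nonunique optimal allocations through upper hemicontinuity and convexity, and the source paper follows this route. Degenne et al. (2019) and Poiani et al. (2025) instead bound the accumulated value of the targets. The latter is the closest precedent for our separation argument. It assumes bounded parameters, which makes tracking errors uniform over alternatives. To allow unbounded alternatives, we take limits for each alternative before taking the infimum.

**Likelihood-based confidence.** Mixtures of likelihood ratios are classical (Robbins, 1970). Our likelihood inequality combines them with the Gaussian comparison argument of Kakade & Ng (2004). Closely related confidence sequences appear in Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025); the last also points out that a forecaster used only in the analysis may depend on the true parameter. Zeng et al. (2026) use likelihood confidence sets to obtain logarithmic almost-sure bounds in generalized linear bandits without tasks, while retaining a maximum-theorem argument. Here we match the prior precision to the stopping rule's information requirement, which recovers the source paper's threshold.

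**Ideas retained from the source paper.** We know of no earlier proof of this theorem besides the original. We keep its use of recent forced and unforced rounds, its zero-sum tracking step, the multiplicative comparison in its Lemma S7, and its final deductions from the stopping rule. All are proved below.

## 3 Problem Formulation

**Preference model.** There are $N$ LLMs and $J$ tasks, with features $x_{j,i}\in\mathbb R^d$ satisfying $\|x_{j,i}\|_2\le1$. Let $\mathcal S$ be the family of $K$-subsets of $[N]$, where $2\le K\le N$, and put $m=|\mathcal S|$. Write $\mathcal F_t$ for the history through round $t$.

The task $q_t$ is independent of $\mathcal F_{t-1}$ and equals $j$ with probability $p_j>0$. Having seen it, the learner chooses $S_t\in\mathcal S$. The winner $Y_t\in S_t$ has conditional law $\rho_{q_t,S_t,\cdot}(\theta^*)$, where
$$
\rho_{j,S,i}(\theta)=\frac{\exp(x_{j,i}^\top\theta)}{\sum_{k\in S}\exp(x_{j,k}^\top\theta)}\quad(\theta\in\mathbb R^d),
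\qquad \theta^*\in\Theta=\{\theta:\|\theta\|_2\le W\}.
$$

**Identification and estimation.** Put $\bar x_i=\sum_jp_jx_{j,i}$. Let $\mathcal R_\Theta$ consist of those $\theta\in\Theta$ for which $i\mapsto\bar x_i^\top\theta$ has a unique maximizer $i^*(\theta)$. A policy is *$\delta$-correct* if, for every $\theta^*\in\Theta$, the probability that it stops and recommends a nonmaximizer is at most $\delta$. The constrained MLE and its error are
$$
\hat\theta_t\in\arg\min_{\theta\in\Theta}L_t(\theta),\qquad
L_t(\theta)=-\sum_{s<t}\log\rho_{q_s,S_s,Y_s}(\theta),\qquad h_t=\hat\theta_t-\theta^*.
$$

## 4 Fisher Information and Separation Geometry

**Information matrices.** Let $\Sigma_{j,S}(\theta)$ be the covariance of $x_{j,i}$ when $i\sim\rho_{j,S,\cdot}(\theta)$. Define
$$
\Sigma^{\rm unw}_{j,S}=\frac12\sum_{i,k\in S}(x_{j,i}-x_{j,k})(x_{j,i}-x_{j,k})^\top,\qquad
U_t=\sum_{s\le t}\Sigma^{\rm unw}_{q_s,S_s},
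$$
and $H_t(\theta)=\sum_{s<t}\Sigma_{q_s,S_s}(\theta)=\nabla^2L_t(\theta)$. The constants in the theorem are
$$
D_X=\max_{j,i,k}\|x_{j,i}-x_{j,k}\|_2,\qquad
\kappa=[1+(K-1)e^{2W}]^{-2},\qquad
c_X=\lambda_{\min}\Big(\frac1m\sum_{j,S}p_j\Sigma^{\rm unw}_{j,S}\Big).
$$
As in the source paper, we assume $c_X>0$.

**Lemma 1 (Fisher comparisons).** *For all $j,S$ and $\theta,\theta'\in\Theta$,*
$$
\Sigma_{j,S}(\theta)\succeq\kappa\Sigma^{\rm unw}_{j,S},\qquad
\Sigma_{j,S}(\theta')\succeq e^{-D_X\|\theta'-\theta\|_2}\Sigma_{j,S}(\theta).
$$
*In particular, $H_t(\theta)\succeq\kappa U_{t-1}$ and $H_t(\theta)\preceq e^{2WD_X}H_t(\theta')$.*

**Separation and population design.** Fix any set $\mathcal D$ with $\Theta\subseteq\mathcal D\subseteq\mathbb R^d$. For $\theta\in\mathcal R_\Theta$, let
$$
\mathrm{Alt}_{\mathcal D}(\theta)=\{\nu\in\mathcal D:\ \bar x_i^\top\nu>\bar x_{i^*(\theta)}^\top\nu\text{ for some }i\}.
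$$
This set contains $-\theta$, so it is nonempty. Write $\|u\|_M^2=u^\top Mu$. For a probability vector $v$ on $[J]\times\mathcal S$, put
$$
G(\theta,v)=\sum_{j,S}v_{j,S}\Sigma_{j,S}(\theta),\qquad
f_\nu(\theta,v)=\tfrac12\|\theta-\nu\|^2_{G(\theta,v)}.
$$
The function $f_\nu$ is linear in $v$, with coefficients continuous in $\theta$.

A design $w\in\mathcal W=\Delta(\mathcal S)^J$ induces the probability vector $pw=(p_jw_{j,S})_{j,S}$. Define
$$
\psi_{\mathcal D}(\theta,w)=\inf_{\nu\in\mathrm{Alt}_{\mathcal D}(\theta)}f_\nu(\theta,pw),\qquad
\psi^*_{\mathcal D}(\theta)=\max_{w\in\mathcal W}\psi_{\mathcal D}(\theta,w).
$$
The maximum exists because an infimum of linear functions is upper semicontinuous and $\mathcal W$ is compact. When $\hat\theta_t\in\mathcal R_\Theta$, the empirical separation is
$$
\mathrm{Sep}^{\mathcal D}_t=\tfrac12\inf_{\nu\in\mathrm{Alt}_{\mathcal D}(\hat\theta_t)}\|\hat\theta_t-\nu\|^2_{H_t(\hat\theta_t)}.
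$$

## 5 MULTI-FW: The Sampling Rule

We recall the generic algorithm to which the source paper's theorem applies.

**Target design.** In round $t\ge2$, the learner chooses an $\mathcal F_{t-1}$-measurable target $w^{(t)}\in\mathcal W$, denoted $w(t-1)$ in the source paper. It maximizes $\psi_{\mathcal D}(\hat\theta_t,\cdot)$ if $\hat\theta_t\in\mathcal R_\Theta$, and is otherwise arbitrary. The counts and cumulative targets are
$$
N_{j,S}(t)=\sum_{s\le t}\mathbf 1\{q_s=j,S_s=S\},\qquad
C_{j,S}(t)=\sum_{s=2}^t\mathbf 1\{q_s=j\}w^{(s)}_{j,S}.
$$
Write $n(t)=(N_{j,S}(t))_{j,S}$.

**Tracking and forced exploration.** Fix $\alpha\in(0,1)$. Round $t$ is *forced* if $t=1$ or $\lambda_{\min}(U_{t-1})<c_X(t-1)^\alpha$. Each task cycles through $\mathcal S$ on its own forced rounds. On an unforced round with $q_t=j$, the set $S_t$ minimizes $N_{j,S}(t-1)-C_{j,S}(t)$ among sets with $C_{j,S}(t)>0$.

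No choice, including tie-breaking, depends on $\delta$. All stopping times are therefore defined on one infinite trajectory.

**Proposition 1 (Information growth and tracking).** *Almost surely,*
$$
\lambda_{\min}(U_{t-1})\ge(c_X-o(1))\,t^\alpha,\qquad
n(t)=\sum_{s=2}^tpw^{(s)}+o(t).
$$

## 6 Theoretical Guarantees

**Likelihood confidence and consistency.** One inequality supplies everything we need about the estimator.

**Proposition 2 (Likelihood inequality).** *Let $\theta^*\in\Theta$ and $\mu>0$. There are a random variable $Z_\mu$, with $\mathbb P_{\theta^*}(Z_\mu>\log(1/\delta))\le\delta$ for all $\delta\in(0,1)$, and data-dependent points $\bar\theta_t\in\Theta$ such that, for all $t$,*
$$
\|h_t\|^2_{H_t(\bar\theta_t)}\le2Z_\mu+d\log\Big(1+\frac t{\mu d}\Big)+\mu\|h_t\|_2^2.\tag{1}
$$

Taking $\mu=1$ and applying Lemma 1 gives
$$
\big(\kappa\lambda_{\min}(U_{t-1})-1\big)\|h_t\|_2^2\le2Z_1+d\log(1+t/d).
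$$
Since $Z_1$ is almost surely finite, Proposition 1 yields
$$
\hat\theta_t\to\theta^*\quad\text{almost surely.}\tag{2}
$$

**Separation growth and fixed-confidence guarantee.** Tracking and consistency imply the next result by a deterministic argument.

**Proposition 3 (Separation growth).** *If $\theta^*\in\mathcal R_\Theta$, then almost surely $\hat\theta_t\in\mathcal R_\Theta$ for all large $t$, and*
$$
\liminf_{t\to\infty}\frac{\mathrm{Sep}^{\mathcal D}_t}{t-1}\ge\psi^*_{\mathcal D}(\theta^*).
$$

For a deterministic $\lambda_\delta>0$, the source paper's threshold $\beta_t$ is given by
$$
A_t=\log\Big[\frac{2^{3d/2}}\delta\Big(1+\frac{2tK}{\lambda_\delta d}\Big)^{d/2}\Big],\qquad
\gamma_t=\frac{\sqrt{\lambda_\delta}}2+\frac{4A_t}{\sqrt{\lambda_\delta}},\qquad
\beta_t=\tfrac12e^{6WD_X}\gamma_t^2.
$$
The algorithm recommends the empirical best LLM at time
$$
\tau_\delta=\inf\big\{t\ge2:\ \hat\theta_t\in\mathcal R_\Theta,\ \ \kappa\lambda_{\min}(U_{t-1})\ge\lambda_\delta,\ \ \mathrm{Sep}^{\mathcal D}_t>\beta_t\big\}.\tag{3}
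$$

**Theorem 1 (Anonymous, 2027, Theorem 3 and Proposition S5).**

*(a) Let $\theta^*\in\mathcal R_\Theta$ satisfy $\psi^*_{\mathcal D}(\theta^*)>0$, and put $T^*_{\mathcal D}(\theta^*)=1/\psi^*_{\mathcal D}(\theta^*)$. With $\lambda_\delta=\log^{2\alpha/(1+\alpha)}(1/\delta)$, almost surely*
$$
\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log^{2/(1+\alpha)}(1/\delta)}
\le\max\Big\{8e^{6WD_X}T^*_{\mathcal D}(\theta^*),\ (\kappa c_X)^{-1/\alpha}\Big\}.\tag{4}
$$

*(b) For every $\delta\in(0,1)$ and $\lambda_\delta>0$, rule (3) is $\delta$-correct.*

For $\varepsilon\in(0,1)$, the choice $\alpha=(1-\varepsilon)/(1+\varepsilon)$ gives the exponent $1+\varepsilon$. Reading a threshold directly from (1) removes this loss.

**Corollary 1 (Logarithmic confidence dependence).** *Let $\tau'_\delta$ be the first $t\ge2$ such that $\hat\theta_t\in\mathcal R_\Theta$ and*
$$
\mathrm{Sep}^{\mathcal D}_t>e^{2WD_X}\Big[\log\frac1\delta+\frac d2\log\Big(1+\frac td\Big)+2W^2\Big].\tag{5}
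$$
*Recommending the empirical best LLM at $\tau'_\delta$ is $\delta$-correct. For $\theta^*$ as in Theorem 1(a) and any $\alpha\in(0,1)$, almost surely*
$$
\limsup_{\delta\downarrow0}\frac{\tau'_\delta}{\log(1/\delta)}\le e^{2WD_X}T^*_{\mathcal D}(\theta^*).
$$

## Reproducibility Statement

Appendices A–C contain all remaining proofs. Besides elementary analysis and Gaussian integrals, they use two classical facts.

- **Strong law.** A martingale $(M_t)$ with uniformly bounded increments satisfies $M_t/t\to0$ almost surely. This follows from Azuma's inequality (Azuma, 1967) and the Borel–Cantelli lemma.
- **Ville's inequality** (Ville, 1939). A nonnegative martingale $(M_t)$ starting at $1$ satisfies $\mathbb P(\sup_tM_t>1/\delta)\le\delta$.

## A Proofs for Section 4

### A.1 Proof of Lemma 1: Fisher Comparisons

Fix $j,S$ and omit these indices. For $u\in\mathbb R^d$ and $z_i=u^\top x_i$,
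$$
u^\top\Sigma(\theta)u=\min_{c\in\mathbb R}\sum_{i\in S}\rho_i(\theta)(z_i-c)^2,\qquad
u^\top\Sigma^{\rm unw}u=\min_{c\in\mathbb R}\sum_{i\in S}K(z_i-c)^2.
$$
It therefore suffices to compare the weights. The identity $1/\rho_i(\theta)=\sum_{k\in S}e^{(x_k-x_i)^\top\theta}$ gives
$$
\rho_i(\theta)\ge\sqrt\kappa\ge K\kappa,\qquad
\rho_i(\theta')\ge e^{-D_X\|\theta'-\theta\|_2}\rho_i(\theta),
$$
where we used $\sqrt\kappa\le1/K$. The statements about $H_t$ follow by summing over rounds, since $\|\theta'-\theta\|_2\le2W$. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 1: Information Growth and Tracking

For $\mathcal F_{s-1}$-measurable weights $b_s\in[0,1]$, the strong law gives
$$
\sum_{s\le t}b_s\mathbf 1\{q_s=j\}=p_j\sum_{s\le t}b_s+o(t)\quad\text{almost surely.}\tag{6}
$$
Apply this with $b_s=\mathbf 1\{s\text{ is forced}\}$, and with $b_s=w^{(s)}_{j,S}$ (taking $b_1=0$). Fix a path on which these finitely many relations hold. Let $F(t)$ count the forced rounds up to $t$.

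**Step 1: Forced rounds are rare.** By (6), task $j$ receives $p_jF(t)+o(t)$ forced rounds. Cycling divides them equally among the $m$ sets, up to one round. Hence $N_{j,S}(t)\ge p_jF(t)/m-o(t)$, and so
$$
\lambda_{\min}(U_t)\ge c_XF(t)-R(t)
$$
for some nonnegative $R(t)=o(t)$. Replacing $R$ by its running maximum, we may take it nondecreasing. If $s$ is the last forced round up to $t$, then
$$
c_X(F(t)-1)=c_XF(s-1)\le\lambda_{\min}(U_{s-1})+R(t)\le c_Xt^\alpha+R(t).
$$
Thus $F(t)=o(t)$.

**Step 2: Information growth.** For large $t$, some round $s$ among the $F(t)+1$ rounds $t-F(t),\dots,t$ is unforced. Therefore
$$
\lambda_{\min}(U_{t-1})\ge\lambda_{\min}(U_{s-1})\ge c_X(t-F(t)-1)^\alpha=(c_X-o(1))t^\alpha.
$$

**Step 3: Tracking.** Let $s$ be unforced, with $q_s=j$. The sums $\sum_SN_{j,S}(s-1)$ and $\sum_SC_{j,S}(s)$ count the arrivals of task $j$ in $[1,s-1]$ and $[2,s]$, respectively. Since $q_s=j$, the first is at most the second. The differences minimized by the tracker thus have nonpositive sum over $\{S:C_{j,S}(s)>0\}$. It follows that $N_{j,S_s}(s)\le C_{j,S_s}(s)+1$.

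After the last unforced play of a pair $(j,S)$ up to time $t$, its count can grow only on forced rounds. As $C_{j,S}$ is nondecreasing,
$$
N_{j,S}(t)\le C_{j,S}(t)+1+F(t).
$$
This also holds if the pair has no unforced play. By (6) and Step 1, each coordinate of $n(t)-\sum_{s=2}^tpw^{(s)}$ is bounded above by $o(t)$. The coordinates sum to $1$, so each is $o(t)$ in absolute value. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 2: Likelihood Inequality

**Step 1: A mixture martingale.** Let $P=\mathcal N(\theta^*,\mu^{-1}I)$ and
$$
M_t=\int e^{L_t(\theta^*)-L_t(\xi)}\,P(d\xi),\qquad Z_\mu=\sup_t\log M_t.
$$
For each $\xi$, the integrand is a likelihood-ratio martingale starting at $1$. By Tonelli's theorem, $M_t$ is also a martingale. Ville's inequality gives the stated tail bound for $Z_\mu$.

**Step 2: Comparison with the MLE.** Fix $t$ and the data. Let $Q=\mathcal N(\hat\theta_t,\sigma^2I)$ with $\sigma^2=d/(t+\mu d)$. Writing $M_t$ as an integral against $Q$ and applying Jensen's inequality gives
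$$
Z_\mu\ge\log M_t\ge L_t(\theta^*)-\mathbb E_QL_t-\mathrm{KL}(Q\|P),\tag{7}
$$
where
$$
2\,\mathrm{KL}(Q\|P)=\mu d\sigma^2-d+d\log\Big(1+\frac t{\mu d}\Big)+\mu\|h_t\|_2^2.
$$
Moving from $\hat\theta_t$ to $\hat\theta_t+g$ changes the loss of an observation $(j,S,y)$ by
$$
-x_{j,y}^\top g+\log\sum_{i\in S}\rho_{j,S,i}(\hat\theta_t)e^{x_{j,i}^\top g}.
$$
For $g\sim\mathcal N(0,\sigma^2I)$ we have $\mathbb Ee^{x_{j,i}^\top g}\le e^{\sigma^2/2}$, so by Jensen's inequality this change has mean at most $\sigma^2/2$. Hence $\mathbb E_QL_t\le L_t(\hat\theta_t)+t\sigma^2/2$. Substituting in (7) and using $(t+\mu d)\sigma^2=d$, we obtain
$$
2\big(L_t(\theta^*)-L_t(\hat\theta_t)\big)\le2Z_\mu+d\log\Big(1+\frac t{\mu d}\Big)+\mu\|h_t\|_2^2.
$$

**Step 3: Taylor expansion.** Optimality over the convex set $\Theta$ gives $\nabla L_t(\hat\theta_t)^\top(\theta^*-\hat\theta_t)\ge0$. By Taylor's theorem, the left side of the last display is therefore at least $\|h_t\|^2_{H_t(\bar\theta_t)}$ for some $\bar\theta_t$ on the segment from $\hat\theta_t$ to $\theta^*$. ∎

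### C.2 Proof of Proposition 3: Separation Growth

Fix a path on which Proposition 1 and (2) hold. The finitely many strict inequalities defining $i^*(\theta^*)$ persist near $\theta^*$. Thus, for large $t$, we have $\hat\theta_t\in\mathcal R_\Theta$ and $\mathrm{Alt}_{\mathcal D}(\hat\theta_t)=\mathcal A$, where $\mathcal A=\mathrm{Alt}_{\mathcal D}(\theta^*)$. Put
$$
\Phi(\theta,v)=\inf_{\nu\in\mathcal A}f_\nu(\theta,v),\qquad
v_t=\frac{n(t-1)}{t-1},\qquad \psi^*=\psi^*_{\mathcal D}(\theta^*).
$$
Then $\mathrm{Sep}^{\mathcal D}_t/(t-1)=\Phi(\hat\theta_t,v_t)$ for large $t$.

**Step 1: Lower semicontinuity.** We claim that, if $\theta_k\to\theta^*$ in $\Theta$ and $u_k\to v$ are probability vectors, then
$$
\liminf_k\Phi(\theta_k,u_k)\ge\Phi(\theta^*,v).\tag{8}
$$
Fix $c\in(0,1)$ and write $G=G(\theta^*,v)$. For large $k$ we have $u_k\ge cv$ coordinatewise, and Lemma 1 gives $\Sigma_{j,S}(\theta_k)\succeq c\,\Sigma_{j,S}(\theta^*)$. Hence $G(\theta_k,u_k)\succeq c^2G$. The triangle inequality for the seminorm $\|\cdot\|_G$ now gives, for all $\nu$,
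$$
\|\theta_k-\nu\|_{G(\theta_k,u_k)}\ge c\|\theta^*-\nu\|_G-c\|\theta_k-\theta^*\|_G.
$$
Take the infimum over $\mathcal A$, let $k\to\infty$, and then let $c\uparrow1$. This proves (8).

**Step 2: One alternative at a time.** Let $w^*$ be an optimal design at $\theta^*$, and fix $\nu\in\mathcal A$. For large $s$, optimality of the target and (8) give
$$
f_\nu(\hat\theta_s,pw^{(s)})\ge\Phi(\hat\theta_s,pw^{(s)})\ge\Phi(\hat\theta_s,pw^*)\ge\psi^*-o(1).\tag{9}
$$
The finitely many coefficients of $f_\nu(\theta,\cdot)$ are continuous in $\theta$, so also $f_\nu(\theta^*,pw^{(s)})\ge\psi^*-o(1)$. Average over $s<t$. Linearity and Proposition 1 yield
$$
f_\nu(\theta^*,v_t)\ge\psi^*-o(1).
$$
Every limit point $v$ of $(v_t)$ therefore satisfies $f_\nu(\theta^*,v)\ge\psi^*$. The error terms depended on $\nu$, but this last inequality has none. Taking the infimum gives $\Phi(\theta^*,v)\ge\psi^*$.

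**Step 3: Conclusion.** By compactness of the simplex, choose a subsequence along which $\Phi(\hat\theta_t,v_t)$ tends to its lower limit and $v_t$ converges to some $v$. Steps 1 and 2 show that this lower limit is at least $\Phi(\theta^*,v)\ge\psi^*$. ∎

**Remark.** Optimality of the targets is used only in (9). All our results therefore also hold for approximate targets whose optimality gaps tend to zero almost surely.

### C.3 Proof of Theorem 1: Sample Complexity and Correctness

**Part (a).** Fix a path on which Propositions 1 and 3 hold, and let $C$ exceed the right side of (4). Put
$$
\ell=\log(1/\delta),\qquad r=\frac2{1+\alpha},\qquad t=\lceil C\ell^r\rceil.
$$
Then $\lambda_\delta=\ell^{\alpha r}$ and $\alpha r=2-r<1<r$. As $\delta\downarrow0$, we have $t\to\infty$, so eventually $\hat\theta_t\in\mathcal R_\Theta$. Since $\kappa c_XC^\alpha>1$, eventually
$$
\kappa\lambda_{\min}(U_{t-1})\ge(\kappa c_XC^\alpha-o(1))\lambda_\delta\ge\lambda_\delta.
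$$
Finally, $A_t=\ell+O(\log\ell)$, so
$$
\beta_t=\tfrac12e^{6WD_X}\Big(\frac{\lambda_\delta}4+4A_t+\frac{16A_t^2}{\lambda_\delta}\Big)=\big(8e^{6WD_X}+o(1)\big)\ell^r.
$$
On the other hand, $\mathrm{Sep}^{\mathcal D}_t\ge(C\psi^*_{\mathcal D}(\theta^*)-o(1))\ell^r$, and $C\psi^*_{\mathcal D}(\theta^*)>8e^{6WD_X}$.

All three conditions in (3) thus hold at $t$ for all small $\delta$, giving $\limsup_{\delta\downarrow0}\tau_\delta/\ell^r\le C$. Letting $C$ decrease to the right side of (4) proves (a).

**Part (b).** Suppose that $\hat\theta_t\in\mathcal R_\Theta$ and $i^*(\hat\theta_t)$ is not a true maximizer. Then $\theta^*\in\mathrm{Alt}_{\mathcal D}(\hat\theta_t)$, so Lemma 1 gives
$$
\mathrm{Sep}^{\mathcal D}_t\le\tfrac12\|h_t\|^2_{H_t(\hat\theta_t)}\le\tfrac12e^{2WD_X}\|h_t\|^2_{H_t(\bar\theta_t)}.\tag{10}
$$
Take $\mu=\lambda_\delta/2$ and work on the event $\{Z_\mu\le\log(1/\delta)\}$, which has probability at least $1-\delta$. If the information condition in (3) holds, then $H_t(\bar\theta_t)\succeq\lambda_\delta I$ by Lemma 1. The last term of (1) is then at most half its left side. The other two terms sum to at most $2A_t$. Hence
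$$
\|h_t\|^2_{H_t(\bar\theta_t)}\le4A_t\le\gamma_t^2.
$$
By (10), $\mathrm{Sep}^{\mathcal D}_t\le\beta_t$. On this event, the algorithm cannot stop with an incorrect recommendation. ∎

### C.4 Proof of Corollary 1: Logarithmic Confidence Dependence

Take $\mu=1$ in (1) and use $\|h_t\|_2\le2W$. On $\{Z_1\le\log(1/\delta)\}$, inequality (10) shows that (5) fails whenever the recommendation would be incorrect. This proves $\delta$-correctness.

Now let $\ell=\log(1/\delta)$, $C>e^{2WD_X}T^*_{\mathcal D}(\theta^*)$ and $t=\lceil C\ell\rceil$. The right side of (5) is $(e^{2WD_X}+o(1))\ell$. By Proposition 3, almost surely $\hat\theta_t\in\mathcal R_\Theta$ for small $\delta$, and the left side is at least $(C\psi^*_{\mathcal D}(\theta^*)-o(1))\ell$. Thus $\tau'_\delta\le t$ for all small $\delta$. Letting $C\downarrow e^{2WD_X}T^*_{\mathcal D}(\theta^*)$ completes the proof. ∎
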